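# Nearly Tight Space Bounds for Streaming Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many points a one-pass algorithm must store to approximate metric k–Center or k–Median with $z$ outliers within a constant factor, when it may open extra centers and exclude $\epsilon z$ extra points. We consider randomized algorithms that see the metric through distances between stored points, and we do not restrict running time. We determine the answer up to $poly\log n$ factors for all $k\ge2$, $z\le n/4$ and $0\le\epsilon\le1$, for every limit on the number of centers and every aspect ratio $\Delta$.

With $k$ centers the answer is $k+\min\{k/\epsilon,\,z\}$. With no limit on the centers and $\Delta=n^{O(1)}$, it is $k+\min\{k/\sqrt\epsilon,\,k^{2/3}z^{1/3}\}$. For larger $\Delta$, the two terms in the minimum grow by factors $(\log\Delta)^{1/2}$ and $(\log\Delta)^{1/3}$, until they reach $k/\epsilon$ and $\sqrt{kz}$.

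**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**General Terms**

Algorithms, Theory

**Keywords**

Clustering, outliers, streaming algorithm, lower bound

## 1. INTRODUCTION

A streaming algorithm reads a large input in sequence and retains little of it. For clustering, the natural aim is to retain about as many points as there are clusters. Outliers make this difficult. A point that looks like noise on arrival may belong to a small cluster, and the algorithm can discover this only by keeping it until a second member arrives.

In this paper we consider k–Center and k–Median with outliers [6]. Given $n$ points in a metric space, we choose $k$ centers and exclude $z$ points. The cost is the maximum, or the sum, of the distances from the remaining points to their nearest centers.

Charikar, O'Callaghan and Panigrahy [7] gave one-pass constant factor algorithms for both problems that exclude slightly more than $z=\delta n$ points. For k–Center they store $O(k\log n/(\epsilon^2\delta))$ points and exclude $(1+O(\epsilon))z$. This space does not depend on the aspect ratio $\Delta$, the ratio of the largest distance to the smallest positive one. For asymmetric k–Median, the same paper uses a different relaxation: it opens more than $k$ centers and allows a dependence on $\log\Delta$. This suggests the following question. *How far can the space for clustering with outliers be reduced if extra outliers, extra centers and a dependence on $\Delta$ are all permitted?*

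**Our Results:** We answer this question up to $poly\log n$ factors. The notations $\tilde O$ and $\tilde\Theta$ hide such factors, and never hide a dependence on $\Delta$. Space is the number of stored points, and distances can be measured only between stored points.

Suppose an algorithm may open $t\ge k$ centers and exclude $z+e$ points, and is compared with the best solution having $k$ centers and $z$ outliers. Define

$$D=\lceil\log_2\Delta\rceil+2,\qquad \lambda_s=\max\Big\{1,\frac z{s+e}\Big\},$$

$$F(s)=s+\frac{k^2\lambda_s}{s}+k\sqrt{\lambda_s\min\{\lambda_s,D\}},\qquad F^*(t)=\min_{k\le s\le t}F(s).$$

For $k\ge2$ and $0\le e\le z\le n/4$, we prove that the optimal space for a randomized one-pass constant factor approximation is $\tilde\Theta(F^*(t))$, for either objective (Theorems 1 and 3). The lower bound holds on ultrametrics, and for approximation factors as large as $n^{O(1)}$.

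The table gives special cases with $e=\epsilon z$. In each row, the optimal space is the smaller of the two entries, up to $poly\log n$ factors. When $\epsilon=0$, only the last column applies.

| Centers | Aspect ratio | In terms of $\epsilon$ | In terms of $z$ |
|---|---|---|---|
| $k$ | any | $k/\epsilon$ | $k+z$ |
| unrestricted | $n^{O(1)}$ | $k/\sqrt\epsilon$ | $k+k^{2/3}z^{1/3}$ |
| unrestricted | $\Delta$ | $\min\{k\sqrt{D/\epsilon},\,k/\epsilon\}$ | $k+\min\{(k^2zD)^{1/3},\sqrt{kz}\}$ |
| unrestricted | unbounded | $k/\epsilon$ | $k+\sqrt{kz}$ |

Thus extra centers reduce the space quadratically. For $\Delta=n^{O(1)}$ and $1\le b\le(z/k)^{1/3}$, opening $bk$ centers and excluding exactly $z$ points takes space $\tilde\Theta(z/b^2)$. On the other hand, an algorithm whose space is independent of $\Delta$, like the outlier algorithms of [7], needs space $\Omega(k/\epsilon)$ when $z\ge k/\epsilon^2$, however many centers it opens.

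For $\Delta=n^{O(1)}$, the lower bound does not depend on how the metric is accessed. We prove it in bits, losing a factor $p$, for arbitrary $p$-pass algorithms that keep their output in memory (Theorem 2).

The hard instance hides small clusters among clumps of noise. The algorithm must either find the clusters or keep enough clumps to make up for missing them. We interleave copies of this instance at many distance scales, and only the end of the stream determines which copy matters.

Our main algorithm exploits the same choice. It holds each sample briefly, and keeps it if enough neighbors arrive in that time. Either it catches the clusters, or it collects enough dense balls to compensate for them. Sharing the samples among all scales gives the square root of $\log\Delta$.

**Related Work:** With $k$ centers and exactly $z$ outliers, McCutchen and Khuller [14] gave a constant factor streaming algorithm for k–Center in space $O(kz)$. Ceccarello *et al.* [4] obtained space $O(k+z)$ in doubling metrics. De Berg *et al.* [2] proved an $\Omega(k+z)$ lower bound for maintaining coresets. They also proved lower bounds growing with $\log\Delta$ when points can be deleted or expire. Our streams have insertions only.

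In the distributed setting, Guha *et al.* [11] and Guo and Li [12] removed the linear dependence on $z$ by allowing extra outliers. The k–Center protocol of [12] sends $O(k/\epsilon)$ points per machine. Grunau and Rozhoň [10] gave sampling algorithms for k–Means with $(1+\epsilon)z$ outliers. In view of these works, we regard the first row of the table as a baseline. To our knowledge, the trade-off with the number of centers and with $\Delta$ is new.

The closest earlier result is due to Price and Woodruff [15]. They showed that $(1+\epsilon)$-approximate $\ell_1$ sparse recovery takes $\tilde\Theta(k/\epsilon)$ linear measurements if the output is $k$-sparse, and $\tilde\Theta(k/\sqrt\epsilon)$ otherwise. This is the analogue, for frequency vectors, of the first two entries in our $\epsilon$ column. The idea that recovered noise can pay for missed signal is theirs, and it appears in both their upper and lower bounds. Their algorithm hashes equal items together, which is unavailable in our model, and their lower bound concerns linear sketches.

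We also use the doubling algorithm of [5], sample-and-hold [8], and brief trials of samples as in pick-and-drop sampling [3]. Our rule for choosing dense balls follows [6, 12], and the radius-by-radius comparison with the optimum follows Section 3 of [7]. The use of multiparty disjointness for streaming lower bounds goes back to [1].

## 2. LOWER BOUNDS ON STREAMS

The input is a stream $X$ of $n$ points, some of which may coincide. Positive distances lie in $[1,\Delta]$. The algorithm knows $n,\Delta,k,z,e$ and $t$. Throughout, $2\le k\le t\le n$ and $0\le e\le z\le n/4$. We write $(a)_+=\max\{a,0\}$.

DEFINITION 1. *For $C\subseteq X$, let $U_C(r)$ be the number of points of $X$ at distance more than $r$ from $C$. The k–Center and k–Median costs of $C$ with $y$ outliers are*

$$\mathrm{rad}(C,y)=\inf\{r\ge0:U_C(r)\le y\},\qquad \mathrm{cost}(C,y)=\int_0^\infty(U_C(r)-y)_+\,dr .$$

The integral equals the sum of the $n-y$ smallest distances to $C$, so $\mathrm{rad}(C,y)\le\mathrm{cost}(C,y)$. Using the average distance instead, as in [7], changes approximation ratios by a factor of at most 2.

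DEFINITION 2. *Fix one of the two objectives. An $\alpha$-approximate $(t,e)$-solution is a set of at most $t$ points whose cost with $z+e$ outliers is at most $\alpha$ times the least cost of $k$ points of $X$ with $z$ outliers.*

An algorithm has *space* $S$ if it never holds more than $S$ points, including the one just read. It can measure distances between held points, it cannot recover a discarded point, and it outputs held points. In Theorem 1, it may also have unlimited memory for other information.

### 2.1 The hard instance

Fix a one-pass algorithm with space $S$ that returns an $\alpha$-approximate $(t,e)$-solution with probability at least $2/3$.

FACT 1. $S\ge k/4$.

PROOF. Spread the stream evenly over $k$ locations at mutual distance 1. The optimum is zero, so at least $n-2z\ge n/2$ points must coincide with centers. Each location has at most $2n/k$ points. □

Let $s=\max\{k,\min\{t,S\}\}$. Then $k\le s\le t$, the output has at most $s$ centers, and $S\ge s/4$. Write $\lambda=\lambda_s$. If $\lambda<28$, then $F(s)=O(s)=O(S)$ and there is nothing more to prove. So assume $\lambda=z/(s+e)\ge28$. Set

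$$\kappa=k-1,\qquad \beta=2\alpha n,\qquad D'=1+\lfloor\log_\beta\Delta\rfloor,\qquad d=\min\{D',\lfloor\lambda/28\rfloor\},\qquad \sigma=\frac{10S}d,$$

$$h=\Big\lfloor\frac{4\min\{s,\sigma\}}{\kappa}\Big\rfloor+1,\qquad g=\Big\lceil\frac{2(s+e)}{\kappa h}\Big\rceil,\qquad m=\Big\lfloor\frac z{dg}\Big\rfloor. \tag{1}$$

We have $\kappa h\le5s$, and hence $g\le7(s+e)/(\kappa h)$. It follows that $z/(dg)\ge\lambda\kappa h/(7d)\ge4\kappa h$. Therefore

$$\kappa h>4\min\{s,\sigma\},\qquad \kappa hg\ge2(s+e),\qquad m\ge\frac{\lambda\kappa h}{14d}\ge2\kappa h. \tag{2}$$

The instance has *layers* $1,\dots,d$. Each layer has $m$ *groups* of $g$ points. Independently in each layer, choose $\kappa$ disjoint sets of $h$ groups uniformly at random. The union of each chosen set is a *needle*. The *classes* of a layer are its needles and its remaining groups. There is also a layer 0, consisting of a single class of coincident points called *anchors*.

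Let $R_1=0$, and let $R_{i+1}=\beta^{i-1}$ for $1\le i\le d$. Distances are defined as follows.

- Two different points in the same class of layer $i\ge1$ are at distance $R_i$.
- Two points in different classes, in layers $i'\le i$, are at distance $R_{i+1}$.

Layers $0,\dots,i$ thus split into parts of diameter at most $R_i$ at mutual distance $R_{i+1}$, one part being the union of layers $0,\dots,i-1$. Hence this is an ultrametric. Its positive distances lie in $[1,\Delta]$.

**HARD-STREAM**

1. Present $m$ rounds. Round $j$ consists of the $j$th group of each layer $1,\dots,d$. These rounds form the *prefix*.
2. Choose a *target* $i\in\{1,\dots,d\}$ uniformly, independently of the needles.
3. Present $z-(d-i+1)mg+\kappa hg$ padding points, each at distance $R_{d+1}$ from every other point.
4. Present anchors until the stream has length $n$.

The prefix has $dmg\le z$ points, and by (2) the number of padding points is between 0 and $z$. So there is at least one anchor.

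LEMMA 1. *Suppose the algorithm succeeds, and holds at most $\sigma$ points of the target layer at the end of the prefix. Then at that time it holds points from more than $\kappa/4$ needles of the target layer.*

PROOF. Let $i$ be the target. Take as centers one anchor and one point from each needle of layer $i$. These $k$ centers leave exactly $z$ points at distance more than $R_i$. So the optimum is at most $nR_i$ for either objective. We have $\alpha nR_i<R_{i+1}$, and no distance lies strictly between $R_i$ and $R_{i+1}$. Hence a successful output $C$ satisfies $U_C(R_i)\le z+e$.

A ball of radius $R_i$ is either the union of the layers below $i$, a class of layer $i$, or a single point. Suppose $C$ meets $a$ needles and $a'$ other classes of layer $i$. Then

$$z+e\ \ge\ U_C(R_i)\ \ge\ z+\kappa hg-ahg-a'g-s.$$

By (2), this gives $ah+a'\ge\kappa h/2$. Also $a'\le\min\{s,\sigma\}<\kappa h/4$. Therefore $a>\kappa/4$. □

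### 2.2 Bounding the number of needles found

Fix the random bits of the algorithm so that it succeeds on **HARD-STREAM** with probability at least $2/3$. Two groups of the same layer are *compared* if points from both are held simultaneously during the prefix. A layer is *light* if at most $m\sigma$ pairs of its groups are compared, and at most $\sigma$ of its points are held at the end of the prefix.

LEMMA 2. *The target layer is light with probability at least $4/5$.*

PROOF. If a group from round $j$ is compared with an earlier group, then a point of the earlier group is held at the start of round $j$. Each such point accounts for at most one pair in round $j$, since that round has only one group from its layer. So at most $mS$ pairs are compared over all layers. At most $S$ points are held at the end of the prefix.

Since $\sigma=10S/d$, each of the two conditions fails for at most $d/10$ layers. The target is independent of the prefix. □

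LEMMA 3. *Fix a layer and one of its $\kappa$ needles. The probability that the layer is light, and that a point of this needle is held at the end of the prefix, is at most $6\sigma h^2/m$.*

PROOF. Condition on all other needles in all layers. By (2), our needle is a uniformly random set of $h$ groups out of at least $m/2$ available ones.

Consider a *reference run* on the prefix in which this needle is absent and its groups are separate classes. This run does not depend on the choice of the needle. It holds the same points as the real run up to and including the first moment at which two groups of the needle are compared.

Suppose such a moment occurs and the layer is light. Then one of the first $\lfloor m\sigma\rfloor$ pairs compared in this layer by the reference run lies inside the needle. This has probability at most $m\sigma(2h/m)^2$.

If no such moment occurs, the two runs agree throughout the prefix. The event in the lemma then requires that the reference run ends with at most $\sigma$ points of the layer, one of which is in the needle. This has probability at most $\sigma\cdot2h/m$. The two bounds sum to at most $6\sigma h^2/m$. □

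THEOREM 1. *Let $2\le k\le t\le n$, $0\le e\le z\le n/4$ and $\alpha\ge1$. Suppose a one-pass algorithm with space $S$ finds an $\alpha$-approximate $(t,e)$-solution, for either objective, with probability at least $2/3$ on every ultrametric with positive distances in $[1,\Delta]$. Then for some $s$ with $k\le s\le t$,*

$$S=\Omega\Big(s+\frac{k^2\lambda_s}s+k\sqrt{\lambda_s\min\{\lambda_s,D'\}}\Big),\qquad\text{where } D'=1+\Big\lfloor\frac{\log\Delta}{\log(2\alpha n)}\Big\rfloor .$$

*In particular, $S=\Omega(F^*(t)/\sqrt{\log n})$ when $\alpha=n^{O(1)}$.*

PROOF. We already have $S\ge s/4$, and may assume $\lambda\ge28$. By Lemmas 1–3 and Markov's inequality, the success probability is at most $1/5+24\sigma h^2/m$. Hence $\sigma h^2/m\ge1/60$. Substituting $\sigma=10S/d$ and the bound on $m$ from (2) gives

$$Sh\ \ge\ \kappa\lambda/8400 .$$

Since $h\le5s/\kappa$, we get $S=\Omega(k^2\lambda/s)$. Since also $h\le\max\{2,\,80S/(d\kappa)\}$, we get $S=\Omega(\min\{k\lambda,k\sqrt{\lambda d}\})$. Finally, $d\le\lambda$ and $d=\Omega(\min\{\lambda,D'\})$. □

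### 2.3 Several passes and arbitrary encodings

In this subsection only, points are names from $\{1,\dots,n\}$, and different names are at distance 1. The algorithm makes $p$ passes and uses $S\ge\log_2n$ bits of memory in any way it likes. Its centers must be written in memory at the end, so there are at most $S$ of them.

We use the following theorem of Gronemeier [9] and Jayram [13]. Suppose $h$ players hold subsets of a universe of size $N$. They are promised that the sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Distinguishing the two cases with a sufficiently small constant error requires $\Omega(N/h)$ bits of blackboard communication, even with public randomness.

THEOREM 2. *Let $2\le k\le t\le n$ and $0\le e\le z\le n/4$. If an algorithm of this kind finds a $(t,e)$-solution with any finite approximation factor, for either objective, with probability at least $2/3$, then*

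$$pS=\Omega\Big(\min_{k\le s\le t}\big(s+k^2\lambda_s/s\big)\Big).$$

PROOF. Fact 1 still holds. Define $s$ and $\lambda$ as before, and again assume $\lambda\ge28$. Define $h,g,m$ by (1) with $d=1$ and $\sigma=\infty$, so that (2) holds and $h\ge2$.

Take an $h$-player instance on $m-\kappa+1\ge m/2$ elements. The players add the same $\kappa-1$ dummy elements to every set, and rename all $m$ elements by a public random permutation. Each player streams $g$ copies of each of its elements, in increasing order of name.

The players announce their set sizes, so the number $u$ of points streamed is known. The last player appends $z+\kappa hg-u\ge0$ distinct new names, followed by copies of one more new name until the length is $n$. They simulate the algorithm by posting its memory at each handover.

Suppose the original sets intersect. Then $\kappa$ names occur in all the sets. Together with the final name, they cover all but exactly $z$ points, so the optimum is zero. If a successful output contains $a$ of these $\kappa$ names, then $ahg+sg\ge\kappa hg-e$. By (2), $a>\kappa/4$. The stream is unchanged if the names of the $\kappa$ common elements are permuted among themselves. Therefore the original common element is output with probability at least $\frac23\cdot\frac14=\frac16$.

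At the end, the last player posts the memory, and one bit per center saying whether it comes from that player's original set. The first player declares an intersection if a marked center also comes from its own original set. This never happens for disjoint sets.

A constant number of repetitions therefore solves the problem with $O(hpS+h\log n)=O(hpS)$ bits. Hence $pS=\Omega(m/h^2)=\Omega(\kappa\lambda/h)=\Omega(k^2\lambda/s)$. Together with $S\ge s/4$, this proves the theorem. □

Since $2k\sqrt{\lambda_s}\le s+k^2\lambda_s/s$, this bound is within $O(\sqrt{\log n})$ of $F^*(t)$ when $\Delta=n^{O(1)}$.

## 3. CLUSTERING WITH K CENTERS

We now turn to algorithms. This section sets up the common tools and gives an algorithm whose space does not depend on $\Delta$.

Let $\ell=\lceil\log_2n\rceil$ and $L=\lceil10\ln n\rceil$. The *scales* are $i=0,\dots,D-1$, with radii $r_0=0$ and $r_i=2^{i-1}$ for $i\ge1$. Note that $r_{D-1}\ge\Delta$.

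Fix an optimal set $O$ of $k$ centers, and assign each point to a nearest member of $O$. An *$r$-cluster* consists of the points that are assigned to one center and lie within distance $r$ of it. Each $r$-cluster has diameter at most $2r$, and exactly $U_O(r)$ points lie in no $r$-cluster. The clusters grow with $r$, so at most $n+1$ different families of clusters occur.

FACT 2. *Sample each member of a fixed set of size $N$ independently with probability $q$. The probability of getting more than $2qN+L$ samples is at most $\exp(-L)$. If $qN\ge L$, the probability of getting none is at most $\exp(-L)$.*

These are standard Chernoff bounds. We apply them $O(n^3)$ times, so all applications succeed with probability $1-1/poly(n)$. An algorithm that would exceed its stated space bound aborts.

For a nonincreasing function $f:[0,\infty)\to[0,n]$, define $\mathrm{rad}(f,y)$ and $\mathrm{cost}(f,y)$ as in Definition 1, with $f$ in place of $U_C$. The next lemma shows that only $\ell+1$ scales matter.

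LEMMA 4. *Suppose numbers $V_i$ satisfy*

$$V_i\le y+2(U_O(r_i)-z)_+\qquad\text{for every scale } i. \tag{3}$$

*Let $i^*$ be the first scale with $V_{i^*}\le y$, and let $I=\{\max\{0,i^*-\ell\},\dots,i^*\}$. If $f(cr_i)\le V_i$ for all $i\in I$, then*

$$\mathrm{rad}(f,y)\le2c\cdot\mathrm{rad}(O,z)\qquad\text{and}\qquad\mathrm{cost}(f,y)\le8c\cdot\mathrm{cost}(O,z).$$

PROOF. The scale $i^*$ exists because $U_O(r_{D-1})=0$. If $i^*=0$, both costs of $f$ are zero. Otherwise (3) gives $U_O(r_{i^*-1})>z$. Since positive distances are at least 1, it follows that $r_{i^*}\le2\,\mathrm{rad}(O,z)$. This proves the first bound.

For the second bound,

$$\mathrm{cost}(f,y)\le cn\,r_{\min I}+2c\sum_{i<i^*}(r_{i+1}-r_i)(U_O(r_i)-z)_+ .$$

The first term is at most $cr_{i^*}\le2c\cdot\mathrm{cost}(O,z)$. In the sum, the term for $i=0$ equals $\int_0^1(U_O(r)-z)_+dr$. The term for $i\ge1$ is at most $2\int_{r_{i-1}}^{r_i}(U_O(r)-z)_+dr$. So the sum is at most $3\,\mathrm{cost}(O,z)$. □

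We use the doubling algorithm of [5] in the following form.

**DOUBLE**(point stream, integer $T\ge1$)

1. Set $A\leftarrow\emptyset$, $W\leftarrow\emptyset$ and $\rho\leftarrow0$.
2. For each arriving point $x$:
   (a) If $\mathrm{dist}(x,A)>\rho$, add $x$ to $A$.
   (b) While $|A|>T$: set $W\leftarrow A$ and $\rho\leftarrow\max\{1,2\rho\}$, replace $A$ by a maximal subset with pairwise distances greater than $\rho$, and *merge* each removed point into a retained point within distance $\rho$.

FACT 3. *At any time, each point read so far is within $2\rho$ of $A$, and each chain of merges has total length at most $2\rho$. If $\rho>r$, where $r\in\{0,1,2,4,\dots\}$, then $W$ consists of $T+1$ points with pairwise distances greater than $r$.*

PROOF. The values taken by $\rho$ sum to at most twice its current value, which gives the first statement. The points of $W$ are separated by more than the previous value of $\rho$, which is at least $r$. □

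The next algorithm may exclude $E\ge0$ extra points. Let $\mu=\max\{1,z/(k+E)\}$ and $M=32kL\lceil\mu\rceil$.

**HOLD**(point stream $X$, integers $k,z,E$)

1. For each rate $q\in\{1,1/2,\dots,2^{-\ell}\}$, sample points independently with probability $q$, and run **DOUBLE** with $T=M$ on the sample. Write $A_q$ and $\rho_q$ for its set and radius.
2. After step 1 has processed a point $x$, whether or not it was sampled, charge $x$ to its nearest point in each nonempty $A_q$. The *label* of this charge is the least $r_i$ that is at least the distance. Each point of $A_q$ keeps one counter per label, and counters are added when points merge.
3. At the end, let $u_q(x)$ be the point of $A_q$ that carries the charge of $x$. For a set $C$ of held points, define
$$d_q(x,C)=\mathrm{label}_q(x)+2\rho_q+\mathrm{dist}(u_q(x),C),$$
with $d_q(x,C)=\infty$ if $x$ was not charged. Let $\hat U_C(r)=\min_q|\{x:d_q(x,C)>r\}|$.
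4. By exhaustive search, return a set $C$ of at most $k$ held points that minimizes $\mathrm{rad}(\hat U_C,z+E)$ or $\mathrm{cost}(\hat U_C,z+E)$, according to the objective.

The counters determine $\hat U_C$. By Fact 3, $d_q(x,C)\ge\mathrm{dist}(x,C)$, so $\hat U_C\ge U_C$.

LEMMA 5. *With probability $1-1/poly(n)$,* **HOLD** *returns an $O(1)$-approximate $(k,E)$-solution. Its space is $\tilde O(k+kz/(k+E))$.*

PROOF. The space is $O(\ell M)$. Form $O'$ by moving each center of $O$ to its nearest held point. For every held point $u$, we have $\mathrm{dist}(u,O')\le2\,\mathrm{dist}(u,O)$. Fix a radius $r=r_i$ and write $U=U_O(r)$. By Lemma 4 and step 4, it suffices to prove

$$\hat U_{O'}(38r)\le z+E+2(U-z)_+. \tag{4}$$

Let $q$ be the largest rate with $\rho_q\le2r$. There is one, because the smallest rate produces at most $M$ samples and so has radius zero.

Call a member of an $r$-cluster *early* if neither it nor any preceding member was sampled at rate $q$. Let $x$ be a member that is not early. By Fact 3, it was within $2r+2\rho_q\le6r$ of $A_q$ when it was charged, so its label is at most $8r$. Thus $\mathrm{dist}(x,u_q(x))\le12r$, and $\mathrm{dist}(u_q(x),O')\le26r$. Hence $d_q(x,O')\le38r$.

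To prove (4), it remains to show that there are at most $E+(U-z)_+$ early points. If $q=1$, there are none. Otherwise $\rho_{2q}>2r$, so the sample at rate $2q$ contains $M+1$ points with pairwise distances greater than $2r$. At least $M-k$ of them lie in no $r$-cluster. This gives $U\ge M-k$ and, by Fact 2, $4qU+L\ge M-k$. In particular $qU\ge M/8$. By Fact 2 again, the number of early points is at most

$$kL/q\ \le\ 8kLU/M\ \le\ U/(4\mu).$$

If $E\ge k$, then $z/(4\mu)\le E$, so this is at most $E+(U-z)_+$. If $E<k$, then $U\ge M-k\ge4k\mu\ge2z$, so it is at most $U-z$. □

## 4. CLUSTERING WITH EXTRA CENTERS

We now use extra centers to save space. Let $b\ge1$ be an integer, and assume $E\ge k$ and $D\le n$. We will find a solution with $\tilde O(bk)$ centers and $z+E$ outliers in space $\tilde O(kDb+kz/(Eb))$.

### 4.1 Stages and blocks

The algorithm is a pipeline of stages $j=0,\dots,J-1$, all running in the same pass. Let $H_j=n/2^j$, and let $J$ be the least $j\ge0$ with $kH_j\le E$. Then $J\le\ell$. We will show that at most $H_j$ points of each cluster reach stage $j$. Set

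$$K=(\ell+1)b,\qquad B=4Kk,\qquad \theta_j=\frac{H_j}{4K},\qquad q_j=\min\Big\{1,\frac{4L}{H_j}\Big\},\qquad M_j=z+(D+1)kH_j .$$

For each scale $i$, stage $j$ has a *cell* $(i,j)$. The cell reads a substream $Y_{i,j}$, where $Y_{i,0}=X$. It builds a set $N_{i,j}$ of at most $B$ centers, and forwards some of its input to form $Y_{i,j+1}$. A cell may *halt*. After that it keeps its centers and continues to count its input, but forwards nothing.

The cells of a stage share their samples. The following definitions, made separately for each stage $j$, determine how long a sample is held.

DEFINITION 3. *The* level *of a point $x$ is the largest $i$ with $x\in Y_{i,j}$. Scale $i$ is* overloaded *once more than $M_j$ points of level at least $i$ have arrived.*

The overloaded scales form an initial segment that can only grow. Fix a binary tree of depth at most $\ell$ whose leaves, from left to right, are the scales. We identify each node with the interval of scales below it.

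DEFINITION 4. *An interval of the tree is* open *if it contains no overloaded scale and is maximal with this property.*

The open intervals partition the scales that are not overloaded. Each open interval divides the points it receives into consecutive *blocks*. A sample is held until its block is closed. It is then discarded, unless it has become a center.

**CASCADE**(point stream $X$, integers $k,z,E,b$)

For each arriving point $x$, perform the following steps for $j=0,1,\dots,J-1$, stopping if $x$ belongs to no $Y_{i,j}$.

1. Count $x$. Halt the cells of stage $j$ whose scales are now overloaded. Close the blocks of intervals that are no longer open.
2. If the level of $x$ lies in an open interval, add $x$ to the current block of that interval, and sample $x$ independently with probability $q_j$.
3. For each running cell $(i,j)$ with $x\in Y_{i,j}$, consider in turn each sample $u\in Y_{i,j}$ in a current block of stage $j$ with $\mathrm{dist}(u,x)\le2r_i$. This includes $x$ if it was sampled.
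   (a) Increase the counter of $u$ for this cell, initially zero, by one.
   (b) If the counter is at least $\theta_j$ and $\mathrm{dist}(u,N_{i,j})>4r_i$, add $u$ to $N_{i,j}$.
   (c) If $|N_{i,j}|=B$, halt the cell at once and call it *full*.
4. Each cell $(i,j)$ that is still running and has $x\in Y_{i,j}$ forwards $x$ if $\mathrm{dist}(x,N_{i,j})>6r_i$.
5. If the block of $x$ now has $\lceil M_j/b\rceil$ points, close it and start a new one.

The inputs of stage $j$ depend only on the random choices of earlier stages. So do its levels, overloaded scales and blocks. When analyzing stage $j$, we condition on those choices and treat these objects as fixed.

### 4.2 Bounding the number of blocks

LEMMA 6. *At any time, a stage $j$ has at most $\ell+1$ open intervals. For every scale $i$, the points of $Y_{i,j}$ that reach step 2 while $i$ is not overloaded lie in at most $K$ blocks.*

PROOF. Suppose $i$ is not overloaded, and consider an open interval that contains a scale at least $i$. If it is not the root, its parent contains an overloaded scale, which is smaller than $i$. The parent therefore contains $i$, and the interval is its right child.

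So the interval belongs to a fixed list of at most $\ell+1$ intervals: the root and the right children of the ancestors of $i$. Taking $i$ to be the lowest scale that is not overloaded proves the first statement.

An interval is open during a single period of time. Every point it receives has level at least its lowest scale, and that scale is not overloaded. It therefore receives at most $M_j$ points, which form at most $b$ blocks. Points of $Y_{i,j}$ have level at least $i$, so the points in the second statement all go to intervals on the list. □

LEMMA 7. *With probability $1-1/poly(n)$, for all $i$ and all $0\le j\le J$, every $r_i$-cluster has at most $H_j$ points in $Y_{i,j}$.*

PROOF. This is immediate for $j=0$. Fix a cell $(i,j)$ and an $r_i$-cluster $Q$. We show that the cell forwards at most $H_j/2$ points of $Q$.

List as $x_1,x_2,\dots$ the points of $Q\cap Y_{i,j}$ that reach step 2 while $i$ is not overloaded. Only these can be forwarded. Let $v=\lfloor H_j/2\rfloor+1$. If the list has fewer than $v$ points, we are done.

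For $a\le v$, call $x_a$ *good* if its block contains at least $\theta_j$ of the points $x_a,\dots,x_v$. In each block, fewer than $\theta_j$ of the points $x_1,\dots,x_v$ fail to be good. By Lemma 6, at least $v-K\theta_j>H_j/4$ points are good. Goodness does not depend on the random choices of stage $j$. So some good point $u$ is sampled, except with probability $\exp(-L)$.

By the end of step 3 for $x_v$, either the cell has halted or the counter of $u$ has reached $\theta_j$. In the latter case $\mathrm{dist}(u,N_{i,j})\le4r_i$, so all of $Q$ is within $6r_i$ of $N_{i,j}$. In both cases, neither $x_v$ nor any later point of $Q$ is forwarded. □

### 4.3 The final centers

At the end of the stream, do the following for each scale $i$. Let $j$ be the least index for which cell $(i,j)$ has halted, or let $j=J$ if there is none. Define

$$C_i=\bigcup_{j'<J}N_{i,j'},\qquad V_i=\begin{cases}|Y_{i,j}|-kH_j&\text{if $j<J$ and cell $(i,j)$ is full,}\\ |Y_{i,j}|&\text{otherwise.}\end{cases}$$

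**CASCADE** returns $C=\bigcup_{i\in I}C_i$, where $I$ is defined from these numbers as in Lemma 4, with $y=z+E$.

LEMMA 8. *Let $E\ge k$ and $D\le n$. With probability $1-1/poly(n)$,* **CASCADE** *returns an $O(1)$-approximate $(4(\ell+1)^3bk,\,E)$-solution, for either objective, in space $\tilde O(kDb+kz/(Eb))$.*

PROOF. The output has at most $(\ell+1)JB\le4(\ell+1)^3bk$ centers. Fix a scale $i$, and let $j$ be as above.

We first show that $U_{C_i}(6r_i)\le V_i$. The cells before $(i,j)$ never halted, so every point outside $Y_{i,j}$ is within $6r_i$ of $C_i$. If cell $(i,j)$ is full, each of its $B$ centers has at least $\theta_j$ points of $Y_{i,j}$ within distance $2r_i$. These sets are disjoint, since the centers are more than $4r_i$ apart. Thus at least $B\theta_j=kH_j$ points of $Y_{i,j}$ are covered as well.

Next we verify (3). Write $U=U_O(r_i)$. Lemma 7 gives $|Y_{i,j}|\le U+kH_j$. There are three cases.

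- If $j=J$, then $kH_j\le E$, and $V_i\le U+E$.
- If cell $(i,j)$ is full, then $V_i\le U$.
- Otherwise scale $i$ is overloaded at stage $j$. For $i'\ge i$, each $r_i$-cluster is contained in an $r_{i'}$-cluster, so it has at most $H_j$ points in $Y_{i',j}$. Hence at most $U+DkH_j$ points have level at least $i$. This number exceeds $M_j$, so $kH_j<U-z$ and $V_i\le z+2(U-z)$.

Lemma 4, applied with $f=U_C$ and $c=6$, now gives the approximation guarantee.

Finally, each stage holds at most $DB$ centers. By Lemma 6, its other held points are samples from at most $\ell+1$ blocks. By Fact 2, each block has at most $2q_j\lceil M_j/b\rceil+L$ samples. Since $H_j>E/k$ for $j<J$,

$$q_j\lceil M_j/b\rceil\le1+\frac{4Lk}b\Big(\frac zE+D+1\Big).$$

Summing over the at most $\ell$ stages gives the space bound. □

It remains to exchange extra outliers for extra centers. This step also handles the case $e=0$.

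LEMMA 9. *Let $A$ and $W$ be the final sets of* **DOUBLE** *run on $X$ with $T=2t'$. If $C$ is an $\alpha$-approximate $(t',e+t')$-solution, then $C'=C\cup A\cup W$ is an $8\alpha$-approximate $(6t',e)$-solution.*

PROOF. We have $|C'|\le5t'+1\le6t'$. Let $r\in\{0,1,2,4,\dots\}$. If $\rho\le2r$, then $U_{C'}(4r)=0$ by Fact 3. Otherwise, $W$ has $2t'+1$ points with pairwise distances greater than $2r$. Each center of $C$ is within $r$ of at most one of them. So more than $t'$ of the points counted by $U_C(r)$ belong to $C'$.

In both cases, $U_{C'}(4r)\le(U_C(r)-t')_+$. For an arbitrary $r\ge0$, round down to zero if $r<1$, and up to a power of two otherwise. This gives

$$U_{C'}(8r)\le(U_C(r)-t')_+\qquad\text{for all } r\ge0.$$

The claim for both objectives follows from Definition 1. □

THEOREM 3. *Let $2\le k\le t\le n$ and $0\le e\le z\le n/4$. For either objective, there is a one-pass algorithm with space $\tilde O(F^*(t))$ that finds an $O(1)$-approximate $(t,e)$-solution with probability $1-1/poly(n)$, in any metric with positive distances in $[1,\Delta]$. Its final step may take time exponential in $k$.*

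PROOF. Replacing $t$ by the minimizer in the definition of $F^*(t)$, it suffices to achieve space $\tilde O(F(t))$. Write $\lambda=\lambda_t$.

If $t<6k$, run **HOLD** with $E=e$. Its space is $\tilde O(k\lambda)=\tilde O(k^2\lambda/t)$.

Otherwise let $t'=\lfloor t/6\rfloor\ge k$ and $E=e+t'$, so that $z/E\le12\lambda$. By Lemma 9, at an additional space cost of $O(t)$, it suffices to find a $(t',E)$-solution.

If $t'<4(\ell+1)^3k$ or $D>\lambda$, run **HOLD**. In both cases its space $\tilde O(k\lambda)$ is $\tilde O(F(t))$. In the remaining case $D\le\lambda\le n$, and we run **CASCADE** with

$$b=\min\Big\{\Big\lfloor\frac{t'}{4(\ell+1)^3k}\Big\rfloor,\ \Big\lceil\sqrt{\lambda/D}\,\Big\rceil\Big\}.$$

By Lemma 8, it opens at most $t'$ centers and uses space

$$\tilde O(kDb+k\lambda/b)=\tilde O\big(k\sqrt{\lambda D}+k^2\lambda/t\big).\qquad\square$$

Each held copy of a point carries $O(D)$ counters of $O(\log n)$ bits, and there are $O(D\log n)$ other counters. So Theorem 3 also bounds the total memory in words of $\Theta(\log(n\Delta))$ bits, if a point is counted as one word.

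We finish by deriving the table in Section 1. For $e=\epsilon z$, we have $\lambda_s=\Theta(1+\min\{1/\epsilon,z/s\})$. The first row is $F(k)=\Theta(k\lambda_k)$.

For the other rows, let $\Phi(s)$ be the last term of $F(s)$. It is nonincreasing in $s$, and $k^2\lambda_s/s\le\Phi(s)^2/s$. Thus $F(s)\le3s$ whenever $s\ge\Phi(s)$, which includes $s=n$. Consequently

$$F^*(n)=\Theta\Big(\min_{k\le s\le n}\big(s+\Phi(s)\big)\Big)=\Theta\Big(k+\min\Big\{\frac k\epsilon,\ k\sqrt{\frac D\epsilon},\ \sqrt{kz},\ (k^2zD)^{1/3}\Big\}\Big).$$

The last two terms come from balancing $s$ against $kz/s$ and against $k\sqrt{zD/s}$.

## 5. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS* 58(1), 1999.

[2] M. de Berg, L. Biabani, and M. Monemizadeh. k-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.

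[3] V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. *Proc. APPROX-RANDOM*, 2013.

[4] M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. arXiv:1802.09205, 2018.

[5] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *Proc. STOC*, 1997.

[6] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *Proc. SODA*, 2001.

[7] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. *Proc. STOC*, 2003.

[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting. *Proc. SIGCOMM*, 2002.

[9] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *Proc. STACS*, 2009.

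[10] C. Grunau and V. Rozhoň. Adapting k-means algorithms for outliers. arXiv:2007.01118, 2020.

[11] S. Guha, Y. Li, and Q. Zhang. Distributed partial clustering. *Proc. SPAA*, 2017.

[12] X. Guo and S. Li. Distributed k-clustering for data with heavy noise. arXiv:1810.07852, 2018.

[13] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *Proc. APPROX-RANDOM*, 2009.

[14] R. M. McCutchen and S. Khuller. Streaming algorithms for k-center clustering with outliers and with anonymity. *Proc. APPROX-RANDOM*, 2008.

[15] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *Proc. FOCS*, 2011. arXiv:1110.4414.
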